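\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{A Three-Term Proof of the Variance Formula for Binomial Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Three-Term Proof of the Variance Formula}
\institute{}
\maketitle

\begin{abstract}
Skorski showed that each central moment of $\mathrm{Binom}(n,p)$ is an integer
polynomial in $n$ and $p(1-p)$, multiplied by $1-2p$ when the order is odd.

We prove this theorem by one short induction. A centred Bernoulli variable
satisfies a quadratic equation, which gives a three-term recurrence for mixed
moments, and the theorem follows by counting degrees. The proof uses no theory
of symmetric polynomials, no multinomial expansion and no calculus.

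The recurrence, a form of the classical one for Krawtchouk polynomials, also
computes the formulas. As an application we obtain two-sided estimates, with
explicit constants, for the size of all central moments of order at least two.
For even orders these are Skorski's sharp bounds, with a necessary correction to
the range of a maximum.

\keywords{Binomial Distribution \and Central Moments \and Lattice Paths.}
\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

The central moments $\mu_d$ of the binomial distribution $\mathrm{Binom}(n,p)$
control its tails through the moment method, so it is useful to have them in a
compact form. The main theorem of Skorski~\cite[Theorem~2]{skorski2020} provides
one. With $q=1-p$ and $\sigma^2=pq$, the moment $\mu_d$ lies in $\Z[n,\sigma^2]$
for even $d$ and in $(1-2p)\Z[n,\sigma^2]$ for odd $d$. A proof has three things
to establish: the form of the dependence on $p$, the polynomial dependence on
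$n$, and the integrality of the coefficients.

Two proofs are given in~\cite{skorski2020}. Both rely on the fundamental theorem
of symmetric polynomials and on the factorisation of anti-symmetric polynomials.
The first reflects the sum that defines $\mu_d$. It treats each $n$ separately,
so the dependence on $n$ has to come from elsewhere, for instance from the
Stirling-number formula for raw moments. The second starts from a multinomial
expansion, which for even orders also appears in~\cite[Lemma~2.1]{jsw}. There
$n$ enters through $\binom nk\notin\Z[n]$ ($k\geqslant 2$), so integrality
requires a further check of divisibility by $k!$.

One can also start from a recurrence for the moments. A recent one, obtained by
Abel summation and size-biasing, is~\cite[Lemma~3.1]{elezovic}. The shortest
route to the theorem that we can extract from earlier work uses Romanovsky's
relation~\cite{romanovsky}
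\[
\mu_{d+1}=pq\,\bigl(nd\,\mu_{d-1}+\partial\mu_d/\partial p\bigr).
\]
One derives it by differentiating the binomial probabilities, and then runs an
induction in which the chain rule is applied separately for even and odd $d$.

The ingredients of our proof are classical. The quadratic equation for a centred
Bernoulli variable is familiar from Fourier analysis on the biased cube. Up to
normalisation, our recurrence is the three-term recurrence of the Krawtchouk
polynomials, viewed as elementary symmetric functions of the centred trials
(see~\cite{fk} for this view when $p=\frac12$). Reading such a recurrence as a
sum over paths is due to Flajolet~\cite{flajolet} and Viennot~\cite{viennot}. We
assume none of this theory. Our observation is that the recurrence takes two
lines to derive for mixed moments, and that it already contains both the
variance formula and the sharp bounds.

Sharp bounds for even orders were obtained in~\cite{skorski2020,skorski2022} by
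estimating multinomial coefficients with Stirling's formula.
Lata{\l}a~\cite{latala} gives estimates, in implicit form, for general sums of
independent variables.

\subsection{Summary of Contributions}

This note offers:
\begin{itemize}
\item \textbf{a proof of the variance formula by one induction}, which settles
the dependence on $p$, the dependence on $n$ and integrality together;
\item \textbf{an algorithm} that needs neither symmetrisation nor Gr\"obner bases;
\item \textbf{a short proof of sharp moment bounds}, with explicit constants and
including odd orders.
\end{itemize}
Compared with the proofs in~\cite{skorski2020}, ours removes every auxiliary
theorem and formula. The route through Romanovsky's relation is also only a few
lines long, so there the saving is in tools and steps rather than in length. We
use no binomial probabilities and no derivatives, and our induction has no parity
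cases. Our recurrence also has non-negative coefficients for
$p\leqslant\frac12$, which is why the estimates follow from it.

\subsection{Preliminaries}

\subsubsection{Binomial Distribution}
Throughout, $n\geqslant1$ is an integer, $p\in[0,1]$, and
\[
q=1-p,\qquad \sigma=\sqrt{pq},\qquad \delta=q-p=1-2p,\qquad
\text{so that}\quad \delta^2=1-4\sigma^2 .
\]
We write $S\sim\mathrm{Binom}(n,p)$ as a sum $X_1+\dots+X_n$ of independent
$\mathrm{Bern}(p)$ variables, and put $Y_i=X_i-p$.

\subsubsection{Moments}
Let $T=S-\E[S]=Y_1+\dots+Y_n$. The central moment of order $d$ is
$\mu_d=\E[T^d]$. Empty products and zeroth powers equal $1$.

\subsubsection{Paths}
A \emph{path} of length $d$ is a sequence of heights
$h_0,\dots,h_d\in\{0,\dots,n\}$ with $h_0=h_d=0$ and $|h_{i+1}-h_i|\leqslant1$.
A step that starts at height $h$ has weight
\[
n-h\ \text{ if it goes up},\qquad h\delta\ \text{ if it is level},\qquad
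h\sigma^2\ \text{ if it goes down}.
\]
The weight of a path is the product of the weights of its steps. Paths are not
needed for the main theorem.

\subsection{Results}

\subsubsection{Central Binomial Moments}

\paragraph{Symmetric Structure}
We prove Skorski's theorem in the following form, which displays the symmetry in
$p$ and $q$ term by term.

\begin{theorem}[Variance Formula]\label{thm:main}
For each $d\geqslant1$ there are polynomials $c_{d,j}$ with integer coefficients
such that, for all $n\geqslant1$ and $p\in[0,1]$,
\begin{equation}\label{eq:main}
\mu_d=\sum_{j=0}^{\lfloor d/2\rfloor}c_{d,j}(n)\,(pq)^j\,(q-p)^{d-2j}.
\end{equation}
This polynomial is symmetric in $p,q$ for even $d$ and anti-symmetric for odd
$d$. Moreover,
\begin{equation}\label{eq:ring}
\mu_d\in\Z[n,\sigma^2]\ \text{ for even }d,\qquad
\mu_d\in(1-2p)\,\Z[n,\sigma^2]\ \text{ for odd }d.
\end{equation}
\end{theorem}

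The proof is in \Cref{sec:main}. \Cref{tab:moments} lists the first cases.
Substituting $\delta^2=1-4\sigma^2$ turns them into the corresponding rows
of~\cite[Table~2]{skorski2020}.

\begin{table}[ht]
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
$d$ & $\mu_d/n$\\
\midrule
2 & $\sigma^2$\\
3 & $\sigma^2\delta$\\
4 & $\sigma^2\delta^2+(3n-2)\sigma^4$\\
5 & $\sigma^2\delta^3+(10n-8)\sigma^4\delta$\\
6 & $\sigma^2\delta^4+(25n-22)\sigma^4\delta^2+(15n^2-30n+16)\sigma^6$\\
7 & $\sigma^2\delta^5+(56n-52)\sigma^4\delta^3+(105n^2-238n+136)\sigma^6\delta$\\
\bottomrule
\end{tabular}
\medskip
\caption{Central moments in terms of $\sigma^2=pq$ and $\delta=q-p$.}
\label{tab:moments}
\end{table}

\paragraph{Positive Representation}
Unrolling the induction gives the binomial case of the Flajolet--Viennot formula.
We use it in place of the stable expression of~\cite[Theorem~3]{skorski2020}.

\begin{corollary}[Path Formula]\label{cor:paths}
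The moment $\mu_d$ is the total weight of all paths of length $d$. For
$p\leqslant\frac12$ all the weights are non-negative.
\end{corollary}

\subsubsection{Sharp Moment Bounds}

The path formula determines $|\mu_d|^{1/d}$ up to an absolute constant.

\begin{theorem}[Two-Sided Bounds]\label{thm:bounds}
Let $n\geqslant1$, $p\in[0,1]$ and $d\geqslant2$, and put
\[
M_d=\max\bigl\{k^{d-k}(n\sigma^2)^k:\ k=1,\dots,\min(n,\lfloor d/2\rfloor)\bigr\}.
\]
Then
\begin{align*}
6^{-d}M_d&\leqslant\mu_d\leqslant3^dM_d &&\text{for even }d,\\
7^{-d}\,|1-2p|\,M_d&\leqslant|\mu_d|\leqslant3^d\,|1-2p|\,M_d &&\text{for odd }d.
\end{align*}
\end{theorem}

\begin{remark}[Range of the Maximum]
The even case is~\cite[Theorem~4]{skorski2020}, except that the December 2020
version prints the range as $k=2,\dots,d/2$. Both ends need correcting. For
$n=1$, $d=4$ and $p\to0$ we have $\mu_4\sim p$, while the term $k=2$ is of order
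$p^2$. So $k=1$ must be allowed. For $n=1$, $p=\frac12$ and even $d$ we have
$\mu_d^{1/d}=\frac12$, while the $d$-th root of the term $k=d/2$ is
$\sqrt{d/8}$. So the restriction $k\leqslant n$ cannot be dropped. The range we
use already appears, for symmetrised trials, in~\cite[Eq.~(27)]{skorski2022}.
\end{remark}

\subsubsection{Algorithm}

\Cref{alg:main} carries out the proof of \Cref{thm:main} symbolically. It uses
$O(d^2)$ additions and multiplications in $\Z[n,\delta,\sigma^2]$.

\begin{algorithm}[ht]
\KwResult{$\mu_d$ in the form \eqref{eq:ring}.}
$A_0\gets1$, and $A_k\gets0$ for $k\neq0$\;
\For{$i=1,\dots,d$}{
$A_k\gets(n-k)A_{k+1}+k\delta A_k+k\sigma^2A_{k-1}$, simultaneously for
$k=0,\dots,d$\;
}
\Return{$A_0$, with each $\delta^2$ replaced by $1-4\sigma^2$}
\caption{Variance Formula by the Three-Term Recurrence}
\label{alg:main}
\end{algorithm}

\subsection{Organization}
We prove the variance formula and the path formula in \Cref{sec:proofs}, and the
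bounds in \Cref{sec:app}. \Cref{sec:conclusion} sums up.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Each $Y_i$ takes only the values $q$ and $-p$, so $Y_i^2=\delta Y_i+\sigma^2$.
For $d\geqslant0$ and $0\leqslant k\leqslant n$ put
\[
a_{d,k}=\E[T^d\,Y_1\cdots Y_k].
\]
As the $Y_i$ are i.i.d.\ and centred, any $k$ distinct indices give the same
value, and $a_{0,0}=1$, $a_{0,k}=0$ for $k\geqslant1$.

In the sum $a_{d+1,k}=\sum_{i=1}^n\E[T^d\,Y_1\cdots Y_k\cdot Y_i]$, each index
$i>k$ adds a new factor, and each index $i\leqslant k$ creates the square
$Y_i^2=\delta Y_i+\sigma^2$. Hence
\begin{equation}\label{eq:rec}
a_{d+1,k}=(n-k)\,a_{d,k+1}+k\delta\,a_{d,k}+k\sigma^2\,a_{d,k-1},
\end{equation}
where the undefined terms $a_{d,-1}$ and $a_{d,n+1}$ have coefficient zero.

By induction on $d$, \eqref{eq:rec} expresses $a_{d,k}$, for all $n\geqslant k$
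and all $p$, as one polynomial in $\Z[n,\delta,\sigma^2]$ whose monomials all
have degree $d+k$ in $(\delta,\sigma)$. Indeed, the three terms on the right
have degrees $d+(k+1)$, $1+(d+k)$ and $2+(d+k-1)$.

For $k=0$ this is \eqref{eq:main}. Exchanging $p$ and $q$ multiplies
\eqref{eq:main} by $(-1)^d$, and substituting $\delta^2=1-4\sigma^2$ gives
\eqref{eq:ring}. \qed

\subsection{Proof of Corollary~\ref{cor:paths}}

Apply \eqref{eq:rec} $d$ times, starting from $\mu_d=a_{d,0}$. Each application
moves the second index up, leaves it fixed or moves it down, within
$\{0,\dots,n\}$, and multiplies by the weight of that step. The final factor
$a_{0,k}$ keeps exactly the sequences that end at $0$. If $p\leqslant\frac12$
then $\delta\geqslant0$, so no weight is negative. \qed

\section{Applications}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:bounds}}

Exchanging $p$ and $q$ does not change $|\mu_d|$, $|\delta|$ or $M_d$. We may
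therefore assume $0\leqslant\delta\leqslant1$, so that all terms in
\Cref{cor:paths} are non-negative.

\paragraph{Upper Bound}
A level step at height $0$ has weight zero. So a path of non-zero weight has $j$
up steps, $j$ down steps and $d-2j$ level steps, where
$1\leqslant j\leqslant d/2$. Its height never exceeds $k=\min(j,n)$, and its
weight is at most
\[
n^j(k\sigma^2)^j(k\delta)^{d-2j}
=\delta^{d-2j}\,k^d\Bigl(\frac{n\sigma^2}{k}\Bigr)^{j}
\leqslant\delta^{d-2j}\,k^d\Bigl(\frac{n\sigma^2}{k}\Bigr)^{k}
\leqslant\delta^{d-2j}M_d .
\]
The first inequality holds because either $j=k$, or $j>k=n$ and the base is
$\sigma^2\leqslant1$. The factor $\delta^{d-2j}$ is at most $1$, and at most
$\delta$ when $d$ is odd. There are at most $3^d$ paths, and both upper bounds
follow.

\paragraph{Lower Bound for Even Orders}
Choose $k$ attaining $M_d$ and put $V=kn\sigma^2/\mathrm{e}^2$. Keep only the
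path that climbs to height $k$, stays there for $d-2k$ steps and descends. Since
$\binom nk\geqslant(n/k)^k$ and $k!\geqslant(k/\mathrm{e})^k$,
\begin{equation}\label{eq:low1}
\mu_d\geqslant\binom nk(k!)^2\sigma^{2k}(k\delta)^{d-2k}
\geqslant V^k(k\delta)^{d-2k}.
\end{equation}
The same path without its level steps gives $\mu_{2k}\geqslant V^k$. By Jensen's
inequality and $n\geqslant k$,
\begin{equation}\label{eq:low2}
\mu_d\geqslant\mu_{2k}^{\,d/(2k)}\geqslant V^{d/2}
\geqslant V^k(k\sigma/\mathrm{e})^{d-2k}.
\end{equation}
Let $m=\max(\delta,\sigma/\mathrm{e})$. Then
$1=\delta^2+4\sigma^2\leqslant(1+4\mathrm{e}^2)m^2\leqslant36m^2$, so
$m\geqslant\frac16$. The better of \eqref{eq:low1} and \eqref{eq:low2} now gives
\[
\mu_d\geqslant V^k(km)^{d-2k}=\mathrm{e}^{-2k}m^{d-2k}M_d\geqslant6^{-d}M_d .
\]

\paragraph{Lower Bound for Odd Orders}
Let $d\geqslant3$ be odd. A path of length $d-1$ and non-zero weight begins with
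an up step. Inserting a level step just after it is injective and multiplies the
weight by $\delta$. Thus $\mu_d\geqslant\delta\mu_{d-1}$. The maxima $M_d$ and
$M_{d-1}$ run over the same values $k\leqslant d/2$, so
$M_d\leqslant\frac d2M_{d-1}$. By the even case,
\[
\mu_d\geqslant\delta\,6^{1-d}M_{d-1}
\geqslant\frac{12}{d}\,6^{-d}\,\delta M_d\geqslant7^{-d}\,\delta M_d,
\]
where the last step uses $(7/6)^d\geqslant d/6$. \qed

\section{Conclusion}\label{sec:conclusion}

Passing from $\E[T^d]$ to the mixed moments $\E[T^dY_1\cdots Y_k]$ turns the
quadratic equation of a single trial into the recurrence \eqref{eq:rec}. Counting
degrees in it proves Skorski's variance formula, iterating it computes the
polynomials, and bounding its paths gives the size of every central moment of
order at least two.

\end{document}
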